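# Moving-Basepoint Limit Theorems and Tests on Manifolds: Arbitrary Cut Loci and Singular Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contrasts between group averages of Riemannian logarithms taken at the pooled sample Fréchet mean. Pal (2026) proved a CLT for these *arithmetic contrasts* when the pooled Hessian is positive definite. He also required either compact support away from the cut locus, or cut-locus and equicontinuity conditions on a compact manifold. We remove both alternatives, on every complete manifold and with only second moments. We then allow singular or nonexistent Hessians. If the common minimum has finite order, as it does for analytic Fréchet functions, and the covariances are nonsingular, the contrast still has a nonzero limit law. Its possible rates $N^{-\beta}$ are exactly those with $\beta\in\mathbb Q\cap(1/4,1/2]$. We also estimate the full Hessian, including its cut-locus term, and obtain Wald tests without support restrictions. A spherical example with equal Hessians shows that the classical Hotelling test can have asymptotic Type I error one.

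## 1 Introduction

### 1.1 Motivation: the cut locus and smeariness both affect inference at the pooled mean

Several samples on a manifold are commonly compared in the tangent space at their pooled sample Fréchet mean; see Huckemann (2012). Pal (2026, Theorem 4.2) determined how the randomness of this basepoint enters the limit law. It is harmless for contrasts of groupwise Fréchet means, but it changes the covariance of contrasts of averaged logarithms.

His arithmetic CLT has two restrictions. First, it requires one of the following:

- **(A)** the supports are compact and separated from the cut locus of the mean;
- **(B)** the manifold is compact, the conditions of Hotz, Le and Wood (2024) hold, and the empirical logarithm field is *assumed* to be stochastically equicontinuous.

His Wald tests need (A), because he had no consistent estimator of the cut-locus part of the Hessian. Second, the pooled Hessian must be positive definite. This excludes the smeary pooled means that arise from the laws studied by Hotz and Huckemann (2015) and Eltzner and Huckemann (2019). We address both restrictions.

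### 1.2 Old vs. new limit theorems for two groups

Let $\Delta_N$ be the difference of the two averages of logarithms at the pooled mean, and let $\tau_N$ transport it to the common population mean. Let $W_1,W_2$ be the Gaussian limits of the $\sqrt N$-scaled fixed-basepoint averages, and put $Z:=\lambda_1W_1+\lambda_2W_2$, where the $\lambda_r$ are the sample proportions. With $H_r$ the Fréchet Hessians and $H_\lambda$ their weighted mean, the earlier result is
$$\sqrt N\,\tau_N\Delta_N\xrightarrow{\mathcal D}W_1-W_2-(H_1-H_2)H_\lambda^{-1}Z .$$
We prove this without (A) or (B).

When $H_\lambda$ is singular, the linear maps $H_rH_\lambda^{-1}$ are replaced by homogeneous maps that need not be linear, and the correction can *dominate* $W_1-W_2$. For example, there are two positive polynomial densities on $S^2$ with a common unique mean and $H_1=H_2$ for which
$$N^{1/3}\tau_N\Delta_N\xrightarrow{\mathcal D}-c\,|\langle Z,e_1\rangle|^{2/3}e_2,\qquad c>0 .$$

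### 1.3 Contribution of the paper

Theorem 4.1 gives the CLT without cut-locus conditions, the limit law at minima of finite order, and the exact range of rates. Section 5 gives Wald tests for the regular case and a subsampling test for the singular case.

The closest related work is the one-sample theory of Nakabayashi (2026). He proves equicontinuity of the empirical gradient field when the Fréchet function is $C^{1,\alpha}$ near the mean and a $(2+\eta)$-th moment is finite. Qiu, Yao and Yu (2026) obtain such smoothness on compact manifolds when the density is continuous near the cut locus. In those settings their results can replace the equicontinuity hypothesis in (B). Our Theorem 4.1(i) needs neither the extra moment nor differentiability on a neighborhood; see Remark 2.3.

For singular Hessians, Nakabayashi shows that the population gradient at the sample mean is asymptotically Gaussian. He deduces limit laws for the mean when the gradient, or its inverse, is assumed to have a suitable scaling limit. With several groups, this Gaussian relation controls only the *weighted sum* of the group gradients, whereas the contrast involves their *differences*. We prove that these differences have a scaling limit, and we do not assume that the gradient is injective.

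Several tools are borrowed.

- Passing from convex functions to their gradients is classical (Rockafellar 1970, Theorem 25.7; Niemiro 1992).
- Semiconcavity was applied to Fréchet means by Lytchak and Huckemann (2025) and Nakabayashi (2026). The latter also uses second differences and truncation.
- Generic linear tilts of semialgebraic functions were studied by Drusvyatskiy, Ioffe and Lewis (2016). We need a quantitative statement for tilts tending to zero.

### 1.4 Organization of the paper

Section 2 fixes the assumptions, and Section 3 localizes the pooled mean. Section 4 states and proves the main theorem from two lemmas, which are proved in Appendices A and B. Section 5 treats testing. Appendix C constructs the spherical examples.

## 2 Setup

Let $M$ be a complete connected smooth Riemannian manifold of dimension $d$, with distance $d_g$. We observe $k\ge2$ independent i.i.d. samples $X^{(r)}_1,\dots,X^{(r)}_{n_r}\sim P_r$, where
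$$N:=\sum_rn_r\to\infty,\qquad \lambda_{r,N}:=n_r/N\to\lambda_r\in(0,1).$$
Write $P_{r,n_r}$ for the empirical measures, and put
$$F_r(q):=P_r\,d_g(q,\cdot)^2,\qquad F_{r,n_r}(q):=P_{r,n_r}d_g(q,\cdot)^2 .$$
The standing hypothesis $H_0$ is that the $F_r$ are finite and have the same unique minimizer $\mu$. Let $\widehat\mu_N$ be any measurable minimizer of $\sum_r\lambda_{r,N}F_{r,n_r}$.

We quote two facts.

1. Under $H_0$, $\widehat\mu_N\to\mu$ almost surely (Pal 2026, Lemma 3.1).
2. A law on $M$ with finite second moment gives no mass to the cut locus of any of its Fréchet means (Lytchak and Huckemann 2025, Theorem 1.4).

The second fact gives $P_r(\operatorname{Cut}\mu)=0$. Applied to the pooled empirical measure, it shows that no observation lies in $\operatorname{Cut}(\widehat\mu_N)$. Hence every $F_{r,n_r}$ is smooth near $\widehat\mu_N$, and we may define
$$U_{r,N}:=P_{r,n_r}\log_\mu,\qquad V_{r,N}:=P_{r,n_r}\log_{\widehat\mu_N},\qquad \Delta_N:=(V_{r,N}-V_{k,N})_{r<k}.$$
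Let $\tau_N$ be parallel transport from $\widehat\mu_N$ to $\mu$ along the short geodesic, acting componentwise on $\Delta_N$. Put
$$Z_N:=\sqrt N\sum_r\lambda_{r,N}U_{r,N},\qquad \Sigma_r:=\operatorname{Cov}(\log_\mu X_1^{(r)}),\qquad \Sigma_\lambda:=\sum_r\lambda_r\Sigma_r .$$
Let $W_r\sim N(0,\Sigma_r/\lambda_r)$ be independent, and let $Z:=\sum_r\lambda_rW_r\sim N(0,\Sigma_\lambda)$. Objects defined only with probability tending to one are extended arbitrarily.

Identify $T_\mu M$ with $\mathbb R^d$. Let $B_s$ be the open ball of radius $s$ about $0$, and let $\operatorname{Lip}(h;S)$ be the Lipschitz constant of $h$ on $S$. Fix a smooth local parametrization $\varphi$ with $\varphi(0)=\mu$ and $d\varphi_0=I$, for example $\exp_\mu$. Define
$$m_x(u):=\tfrac12\big[d_g(\varphi(u),x)^2-d_g(\mu,x)^2\big],\qquad \xi_N:=\varphi^{-1}(\widehat\mu_N),$$
$$f_r:=P_rm,\qquad f_{r,N}:=P_{r,n_r}m,\qquad f_N:=\sum_r\lambda_{r,N}f_{r,N}.$$
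Then $f_r\ge0=f_r(0)$. Off the cut locus, first variation gives $\nabla m_x(u)=-(d\varphi_u)^*\log_{\varphi(u)}x$. Consequently,
$$\tau_NV_{r,N}=-A_N\nabla f_{r,N}(\xi_N),\qquad A_N:=\tau_N\big((d\varphi_{\xi_N})^*\big)^{-1}\xrightarrow{\mathbb P}I. \tag{2.1}$$

**Assumption 2.1 (Regular minimum).** There are self-adjoint operators $H_r$ such that $f_r(u)=\frac14\langle H_ru,u\rangle+o(|u|^2)$, and $H_\lambda:=\sum_r\lambda_rH_r$ is positive definite.

These are Pal's hypotheses with (A) and (B) deleted. They do not depend on $\varphi$.

**Assumption 2.2 (Minimum of finite order).** There are $p\ge2$ and semialgebraic functions $\Pi_r$ with Lipschitz gradients near $0$, with $\Pi_r(0)=0$ and $\nabla\Pi_r(0)=0$, such that:

- (a) $\operatorname{Lip}(f_r-\Pi_r;B_s)=o(s^{p-1})$ as $s\downarrow0$;
- (b) $\sum_r\lambda_rf_r(u)\ge c|u|^p$ near $0$, for some $c>0$;
- (c) if $p>2$, then $\lambda_{r,N}=\lambda_r+O(N^{-1/2})$ and $P_r[d_g(\mu,\cdot)^2\log(2+d_g(\mu,\cdot))]<\infty$.

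Put $\Pi:=\sum_r\lambda_r\Pi_r$ and $\Pi^w(u):=\Pi(u)-\langle w,u\rangle$. We work on a small ball $\overline B_\rho$, $\rho\le1$, on which (b) holds and $\Pi(u)\ge\frac c2|u|^p$. The minimizer of $\Pi^w$ on $\overline B_\rho$, when unique, is denoted by $u_*(w)$.

**Remark 2.3 (Scope of the assumptions).** If $p$ is an integer and the $F_r$ are $C^p$ near $\mu$, their Taylor polynomials satisfy (a). If the $F_r$ are real-analytic near $\mu$, Łojasiewicz's inequality at an isolated zero gives (b) for some $p$. So for analytic Fréchet functions, (a) and (b) follow from $H_0$ alone.

Assumption 2.1 does not imply smoothness near $\mu$. On $\mathbb R/2\pi\mathbb Z$, the law $\frac34\delta_0+\sum_{j\ge1}2^{-j-3}(\delta_{\pi-1/j}+\delta_{-\pi+1/j})$ has
$$F(u)-F(0)=u^2-\pi\sum_{j\ge1}2^{-j-1}(|u|-1/j)_+,\qquad |u|\le\pi .$$
Since $(|u|-1/j)_+\le ju^2/4$, the unique mean is $0$, and $F(u)-F(0)=u^2+o(u^2)$. However, $F$ has a corner at each $\pm1/j$.

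## 3 Semiconcavity and the rate of the pooled sample Fréchet mean

The first lemma is known (Lytchak and Huckemann 2025, Lemma 3.1; Nakabayashi 2026, Lemma VI.1). We include a proof for a general chart.

**Lemma 3.1 (Semiconcavity).** *For small $\rho$ there is a function $b(x)=C(1+d_g(\mu,x))$ such that, for every $x\in M$, $m_x$ is $b(x)$-Lipschitz and $u\mapsto m_x(u)-\frac12b(x)|u|^2$ is concave on $\overline B_\rho$.*

*Proof.* Choose $\delta$ such that $d_g^2$ is smooth near $\overline{B_g(\mu,2\delta)}\times\overline{B_g(\mu,2\delta)}$, and $\rho$ such that $\varphi(\overline B_\rho)\subset B_g(\mu,\delta)$. Compactness settles the case $d_g(\mu,x)\le2\delta$. Otherwise, minimizing geodesics from $\varphi(u)$ to $x$ cross the sphere of radius $2\delta$ about $\mu$, so
$$d_g(\varphi(u),x)^2=\min_{d_g(\mu,y)=2\delta}\big(d_g(\varphi(u),y)+d_g(y,x)\big)^2 .$$
Each function under the minimum has first and second $u$-derivatives bounded by $C(1+d_g(\mu,x))$. Both asserted properties are preserved under minima. ∎

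Dominated convergence now gives $P_r\log_\mu=-\nabla f_r(0)=0$, and hence
$$\big((\sqrt N\,U_{r,N})_r,\ Z_N\big)\xrightarrow{\mathcal D}\big((W_r)_r,\ Z\big). \tag{3.1}$$
Since $P_rb^2<\infty$, the maximal inequality for Lipschitz parametric classes (van der Vaart 1998, Example 19.7 and Corollary 19.35) gives
$$\mathbb E\sup_{|u|\le s}|f_{r,N}(u)-f_r(u)|\le CsN^{-1/2},\qquad s\le\rho. \tag{3.2}$$

**Lemma 3.2 (Rate of the pooled mean).** *Under Assumption 2.2(b), $\xi_N=O_p(t_N)$, where $t_N:=N^{-1/(2(p-1))}$.*

*Proof.* For large $N$ we have $\sum_r\lambda_{r,N}f_r(u)\ge\frac c2|u|^p$ on $\overline B_\rho$, whereas $f_N(\xi_N)\le0$. By (3.2) and Markov's inequality,
$$\mathbb P\big(2^jKt_N<|\xi_N|\le\min(2^{j+1}Kt_N,\rho)\big)\le C(2^jK)^{1-p}.$$
Sum over $j\ge0$, use consistency, and let $K\to\infty$. ∎

## 4 Moving-basepoint limit theorems

### 4.1 Statements of the new limit theorems

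Under Assumption 2.1, define the block operator $\mathbf B=(\mathbf B_{rs})_{r<k,\,s\le k}$ and the covariance $\Gamma^{(a)}$ by
$$\mathbf B_{rs}:=(\delta_{rs}-\delta_{ks})I-\lambda_s(H_r-H_k)H_\lambda^{-1},\qquad \Gamma^{(a)}:=\mathbf B\operatorname{diag}(\Sigma_s/\lambda_s)\,\mathbf B^*. \tag{4.1}$$

**Theorem 4.1 (Moving-basepoint limit theorems).** *Assume $H_0$.*

**(i) Regular minima.** *Under Assumption 2.1,*
$$\sqrt N\,\tau_NV_{r,N}=\sqrt N\,U_{r,N}-H_rH_\lambda^{-1}Z_N+o_p(1).$$
*Hence $\sqrt N\,\tau_N\Delta_N\xrightarrow{\mathcal D}\mathbf B(W_1,\dots,W_k)\sim N(0,\Gamma^{(a)})$.*

**(ii) Minima of finite order.** *Suppose that Assumption 2.2 holds and $\Sigma_\lambda$ is positive definite. There are an open cone $\Omega\subset\mathbb R^d$ with Lebesgue-null complement and a locally constant function*
$$\beta:\Omega\to\mathbb Q\cap(\tfrac14,\tfrac12]$$
*taking finitely many values, such that the limits*
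$$\Phi_r(z):=\lim_{t\downarrow0}t^{-2\beta(z)}\,\nabla\Pi_r(u_*(tz))$$
*exist, are continuous on $\Omega$, and have no common zero. Moreover,*
$$N^{\beta(Z_N)}\tau_NV_{r,N}=\mathbf 1_{\{\beta(Z_N)=1/2\}}\sqrt N\,U_{r,N}-\Phi_r(Z_N)+o_p(1). \tag{4.2}$$
*Put*
$$L:=\Big(\mathbf 1_{\{\beta(Z)=1/2\}}(W_r-W_k)-\Phi_r(Z)+\Phi_k(Z)\Big)_{r<k},\qquad \beta_0:=\min_\Omega\beta .$$
*Then*
$$\big(\beta(Z_N),\,N^{\beta(Z_N)}\tau_N\Delta_N\big)\xrightarrow{\mathcal D}(\beta(Z),L),\qquad N^{\beta_0}\tau_N\Delta_N\xrightarrow{\mathcal D}\mathbf 1_{\{\beta(Z)=\beta_0\}}L. \tag{4.3}$$
*We have $L\ne0$ on $\{\beta(Z)<1/2\}$, and $L\ne0$ almost surely if every $\Sigma_r$ is positive definite.*

**(iii) The range of rates.** *Under $H_0$ alone, $\|\Delta_N\|=o_p(N^{-1/4})$. Conversely, every rational number in $(1/4,1/2]$ occurs as $\beta_0$ for two balanced samples from positive polynomial densities on $S^3$.*

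**Corollary 4.2 (Local alternatives).** *Let group $r$ be sampled from $P_{r,N}$, where*
$$\int\big[\sqrt N\,(dP_{r,N}^{1/2}-dP_r^{1/2})-\tfrac12s_r\,dP_r^{1/2}\big]^2\to0 .$$
*Then the expansions and limits in (i) and (ii) hold with $W_r\sim N(a_r,\Sigma_r/\lambda_r)$, where $a_r:=P_r(s_r\log_\mu)$. In particular, the limit in (i) becomes $N(\mathbf Ba,\Gamma^{(a)})$.*

*Proof.* Under $H_0$, the log-likelihood ratio equals $N^{-1/2}\sum_{r,j}s_r(X_j^{(r)})-\frac12\sum_r\lambda_rP_rs_r^2+o_p(1)$ (van der Vaart and Wellner 1996, Lemma 3.10.11). Contiguity preserves the $o_p(1)$ remainders, and Le Cam's third lemma shifts the means in (3.1). ∎

This includes Pal's alternatives $dP_{r,N}=(1+s_r/\sqrt N)\,dP_r$ with bounded centered scores.

### 4.2 Proof of Theorem 4.1

#### 4.2.1 Empirical linearization: proof of part (i)

The following lemma takes the place of (A) and (B). It is proved in Appendix A.

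**Lemma 4.3 (Linearization in Lipschitz norm).** *Assumption 2.1 implies Assumption 2.2 with $p=2$ and $\Pi_r(u)=\frac14\langle H_ru,u\rangle$. Under Assumption 2.2, the remainder*
$$R_{r,N}(u):=f_{r,N}(u)-\Pi_r(u)+\langle U_{r,N},u\rangle$$
*satisfies $\operatorname{Lip}(R_{r,N};B_{Kt_N})=o_p(N^{-1/2})$ for every fixed $K$.*

Work under Assumption 2.2. The remainder is differentiable at $\xi_N$, so Lemmas 3.2 and 4.3 give
$$-\nabla f_{r,N}(\xi_N)=U_{r,N}-\nabla\Pi_r(\xi_N)+o_p(N^{-1/2}). \tag{4.4}$$
We have $\operatorname{Lip}(\Pi_r;B_{Kt_N})=O(t_N)$. Also $t_N|\lambda_{r,N}-\lambda_r|=o(N^{-1/2})$, both for $p=2$ and for $p>2$. Summing over the groups therefore gives
$$f_N=\Pi^{Z_N/\sqrt N}+R_N,\qquad \operatorname{Lip}(R_N;B_{Kt_N})=o_p(N^{-1/2}). \tag{4.5}$$
Since $\nabla f_N(\xi_N)=0$, the vector $w_N:=\nabla\Pi(\xi_N)$ satisfies
$$\sqrt N\,w_N=Z_N+o_p(1). \tag{4.6}$$

Under Assumption 2.1, $\nabla\Pi_r(\xi_N)=\frac12H_r\xi_N=H_rH_\lambda^{-1}w_N$. Part (i) now follows from (4.4), (4.6), (2.1) and (3.1). ∎

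#### 4.2.2 A universal bound: proof of part (iii)

Choose deterministic $\delta_N\to0$ with $\delta_N\ge N^{-1/4}$ and $\mathbb P(|\xi_N|\le\delta_N)\to1$. By (3.2),
$$\eta_N:=\max_r\sup_{|u|\le2\delta_N}|f_{r,N}(u)-f_r(u)|=o_p(N^{-1/2}).$$
On this ball each $f_{r,N}+\eta_N$ is nonnegative. Since $f_N(\xi_N)\le0$, it follows that $f_{r,N}(\xi_N)+\eta_N\le\eta_N/\lambda_{r,N}$ whenever $|\xi_N|\le\delta_N$.

Fix $0<\varepsilon<1$, and take a step of length $s=\varepsilon N^{-1/4}$ from $\xi_N$ against the gradient of $f_{r,N}$. Semiconcavity gives
$$0\le f_{r,N}(\xi_N)+\eta_N-s|\nabla f_{r,N}(\xi_N)|+\tfrac12s^2P_{r,n_r}b .$$
Thus $N^{1/4}|\nabla f_{r,N}(\xi_N)|\le\frac\varepsilon2P_rb+o_p(1)$. Let $\varepsilon\downarrow0$ and use (2.1). The examples for the converse are constructed in Appendix C. ∎

#### 4.2.3 Selecting the minimizing branch: proof of part (ii)

In the singular case, the equation $\nabla\Pi(u)=w_N$ may have several solutions, so (4.6) does not locate $\xi_N$. The next lemma, proved in Appendix B, separates the global minimizer from the other solutions.

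**Lemma 4.4 (Small generic tilts).** *Under Assumption 2.2 there are an open cone $\Omega$ with null complement, a locally constant function $\gamma:\Omega\to\mathbb Q\cap(-\infty,1]$ with finitely many values, and a continuous nowhere-zero map $(\Phi_r)_r$ on $\Omega$, with the following properties. For every compact $\mathcal K\subset\Omega$ there is $\varepsilon>0$ such that, for $z\in\mathcal K$, $0<t<\varepsilon$ and $w=tz$:*

- *(a) $u_*(w)$ is unique and interior, and $|u_*(w)|\le C|w|^{1/(p-1)}$;*
- *(b) every $u\in B_\rho$ with $\nabla\Pi(u)=w$ satisfies $\Pi^w(u)-\Pi^w(u_*(w))\ge\varepsilon t\,|u-u_*(w)|$;*
- *(c) $t^{-\gamma(z)}\nabla\Pi_r(u_*(tz))\to\Phi_r(z)$ as $t\downarrow0$, uniformly on $\mathcal K$.*

Set $\beta:=\gamma/2$ and fix $\eta>0$. Since $Z$ has a density, there is a compact $\mathcal K\subset\Omega$ whose interior contains $Z$ with probability greater than $1-\eta$. By (3.1), (4.6), Lemma 3.2 and (a), there is $K$ such that the event
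$$Z_N,\ \sqrt N\,w_N\in\mathcal K,\qquad \xi_N,\ u_*(w_N)\in B_{Kt_N}$$
has probability at least $1-2\eta$ for large $N$.

By (4.5) and (4.6), $e_N:=\operatorname{Lip}(f_N-\Pi^{w_N};B_{Kt_N})=o_p(N^{-1/2})$. On the above event, apply (b) with $t=N^{-1/2}$, and use $f_N(\xi_N)\le f_N(u_*(w_N))$:
$$\varepsilon N^{-1/2}|\xi_N-u_*(w_N)|\le\Pi^{w_N}(\xi_N)-\Pi^{w_N}(u_*(w_N))\le e_N|\xi_N-u_*(w_N)| .$$
As $\eta$ is arbitrary, $\xi_N=u_*(w_N)$ with probability tending to one.

The functions $\beta$ and $\Phi_r$ are uniformly continuous on $\mathcal K$, and $\beta$ takes finitely many values. Hence $\beta(\sqrt N\,w_N)=\beta(Z_N)$ with probability tending to one, and (c) gives
$$N^{\beta(Z_N)}\nabla\Pi_r(\xi_N)=\Phi_r(Z_N)+o_p(1).$$
Together with (4.4) and (2.1), this proves (4.2). The continuous mapping theorem then gives (4.3).

It remains to prove that $L\ne0$ and $\beta>1/4$. The identity $\sum_r\lambda_r\nabla\Pi_r(u_*(tz))=tz$ shows that $\sum_r\lambda_r\Phi_r(z)=0$ whenever $\beta(z)<1/2$. The $\Phi_r(z)$ are not all zero, so they are then not all equal. Thus $L\ne0$ on $\{\beta(Z)<1/2\}$.

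Each value of $\beta$ is taken on an open set, hence with positive probability. By (4.3), a value $\le1/4$ would contradict the bound of Section 4.2.2.

Finally, if every $\Sigma_r$ is positive definite, then $(Z,(W_r-W_k)_{r<k})$ has a joint density. The event $\{\beta(Z)=1/2,\ L=0\}$ confines this vector to the graph of a function of $Z$, so it is null. ∎

**Remark 4.5 (Root-$N$ contrasts at smeary means).** If $|\nabla\Pi_r(u)|=O(|u|^{p-1})$ for all $r$, then Lemma 4.4(a) gives $\beta\equiv1/2$. If $\Pi_r=c_r\Pi$ for constants $c_r$, then $\beta\equiv1/2$ and $\Phi_r(z)=c_rz$. In the latter case the contrast is asymptotically Gaussian at rate $N^{-1/2}$, even when every Hessian vanishes.

## 5 Plug-in estimation and the consequences for testing

### 5.1 Wald tests without support conditions

Let $\widehat\Sigma_{r,N}$ be the sample covariance of the vectors $\log_{\widehat\mu_N}X_j^{(r)}$.

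Averaging pointwise Hessians of $d_g^2$ misses the cut-locus term of Hotz, Le and Wood (2024). We use finite differences instead, a standard device for nonsmooth criteria (Newey and McFadden 1994, Section 7). In a measurably chosen orthonormal basis $(e_i)$ of $T_{\widehat\mu_N}M$, define
$$\langle\widehat H_{r,N}e_i,e_j\rangle:=\frac N4\sum_{\sigma,\sigma'\in\{\pm1\}}\sigma\sigma'\,F_{r,n_r}\Big(\exp_{\widehat\mu_N}\frac{\sigma e_i+\sigma'e_j}{\sqrt N}\Big).$$
This requires no description of the cut locus and no density estimate.

**Lemma 5.1 (Consistency of the plug-in operators).** *Under $H_0$, $\tau_N\widehat\Sigma_{r,N}\tau_N^*\xrightarrow{\mathbb P}\Sigma_r$. Under Assumption 2.1, also $\tau_N\widehat H_{r,N}\tau_N^*\xrightarrow{\mathbb P}H_r$.*

*Proof.* Let $\ell_s$ be the envelope from Appendix A, Step 2. If $|\xi_N|<s$, then almost surely every observation $x$ satisfies
$$|\tau_N\log_{\widehat\mu_N}x-\log_\mu x|\le(\|A_N-I\|+s)\,b(x)+\ell_s(x).$$
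By (A.3), $P_r\ell_s^2\to0$ as $s\downarrow0$. So the empirical mean square of the left side is $o_p(1)$. The Cauchy–Schwarz inequality and the law of large numbers give the first claim.

For the second claim, Lemma 4.3 gives, uniformly for bounded $h$,
$$N\big[F_{r,n_r}(\varphi(h/\sqrt N))-F_{r,n_r}(\mu)\big]=\tfrac12\langle H_rh,h\rangle-2\langle\sqrt N\,U_{r,N},h\rangle+o_p(1).$$
The point $\exp_{\widehat\mu_N}(v/\sqrt N)$ corresponds to $h=\sqrt N\xi_N+\tau_Nv+o_p(1)=O_p(1)$, uniformly for $|v|\le2$. The signed sum removes the terms that are affine in $v$ and leaves $\langle H_r\tau_Ne_i,\tau_Ne_j\rangle+o_p(1)$. ∎

Let $\widehat\Gamma_N^{(a)}$ be (4.1) evaluated at $(\lambda_{r,N},\widehat H_{r,N},\widehat\Sigma_{r,N})$.

**Corollary 5.2 (Asymptotic chi-square laws).** *Suppose that Assumption 2.1 holds and $\Gamma^{(a)}$ is positive definite. Then*
$$N\big\langle\Delta_N,(\widehat\Gamma_N^{(a)})^{-1}\Delta_N\big\rangle\xrightarrow{\mathcal D}\chi^2_{(k-1)d}.$$
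*Under the alternatives of Corollary 4.2, the limit is noncentral chi-square with parameter $\langle\mathbf Ba,(\Gamma^{(a)})^{-1}\mathbf Ba\rangle$.*

*Proof.* The statistic is unchanged by the isometry $\tau_N$. Apply Theorem 4.1(i), Lemma 5.1 and Slutsky's theorem. For the alternatives, use Corollary 4.2 and contiguity. ∎

The same estimators remove (A) from Pal's intrinsic Wald test, whose covariance is also a continuous function of $(\lambda_r,H_r,\Sigma_r)$.

### 5.2 A test for an unknown rate

In the singular case we estimate the rate from two subsample sizes, following Bertail, Politis and Romano (1999).

For $\nu\le N$, take $\lfloor N/\nu\rfloor$ disjoint blocks of size $\lfloor\nu\lambda_{r,N}\rfloor$ from each group $r$. For each $j$, compute $\|\Delta\|$ from the $j$-th blocks of all groups, at their own pooled mean. Let $\widehat q_1$ and $\widehat q_2$ be the empirical $(1-\alpha)$-quantiles of these values for $\nu=N^{1/3}$ and $\nu=N^{2/3}$. Put
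$$\widehat c_N:=\widehat q_2\min\{\widehat q_2/\widehat q_1,\ N^{-1/12}\}.$$
The second entry forces $\widehat c_N\xrightarrow{\mathbb P}0$ whenever $\widehat q_2=O_p(1)$, even if $H_0$ fails.

**Proposition 5.3 (Calibration at minima of finite order).** *Suppose that Assumption 2.2 holds and every $\Sigma_r$ is positive definite. Then*
$$\mathbb P(\|\Delta_N\|>\widehat c_N)\to\alpha$$
*for every $\alpha\in(0,1)$ outside the finite set $\{\mathbb P(\beta(Z)\le a):a\in\mathbb R\}$. If $\beta$ is constant, no level is excluded.*

*Proof.* Choose the value $a$ of $\beta$ with $\mathbb P(\beta(Z)<a)<\alpha<\mathbb P(\beta(Z)\le a)$, and put
$$S(x):=\mathbb P(\beta(Z)<a)+\mathbb P(\beta(Z)=a,\ \|L\|>x),\qquad x>0 .$$
Write $(W_r)_r=R\,\Theta$, where $R^2\sim\chi^2_{kd}$ is independent of $\Theta$. By the formula for $\Phi_r$, the value $\beta(Z)$ depends only on $\Theta$. On $\{\beta(Z)=a\}$, the norm $\|L\|$ is $R^{2a}$ times an almost surely positive function of $\Theta$. Hence $S$ is continuous and strictly decreasing, and $S(q)=\alpha$ for a unique $q>0$.

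By (4.3), $\mathbb P(N^a\|\Delta_N\|>x)\to S(x)$. The block sizes also satisfy our sampling assumptions, so the same limit holds for one block with $\nu$ in place of $N$. The blocks are i.i.d. and their number tends to infinity. Chebyshev's inequality therefore gives
$$N^{a/3}\widehat q_1\xrightarrow{\mathbb P}q,\qquad N^{2a/3}\widehat q_2\xrightarrow{\mathbb P}q .$$
Since $a>1/4$, the minimum in $\widehat c_N$ is its first entry with probability tending to one. Thus $N^a\widehat c_N\xrightarrow{\mathbb P}q$, and the claim follows. ∎

### 5.3 Comparison with the pooled-mean Hotelling test

For $k=2$, the classical statistic is $T_N^2:=\frac{n_1n_2}N\langle\Delta_N,S_N^{-1}\Delta_N\rangle$, where $S_N$ is the pooled within-group covariance. At a regular minimum with balanced samples, positive definite $\Sigma_\lambda$ and $H_1=H_2$, it converges to $\chi_d^2$. This fails at singular minima.

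**Example 5.4 (Equal Hessians and Type I error one).** On $S^2$, let $\mu$ be the north pole and $\varphi(x,y):=(x,y,\sqrt{1-x^2-y^2})$. Apply Lemma C.1 to the polynomials $(q_2\pm q_1^2)^2+(1-q_3)^3$, which are positive on $S^2\setminus\{\mu\}$ and vanish at $\mu$. For small $\kappa>0$, this gives two positive densities satisfying $H_0$, with
$$\Pi_{1,2}=\kappa(y\pm x^2)^2,\qquad H_1=H_2=\operatorname{diag}(0,4\kappa).$$
Take $n_1=n_2$. Then $\Pi=\kappa(x^4+y^2)$ and $p=4$. Moreover,
$$u_*(w)=\Big(\big(\tfrac{w_1}{4\kappa}\big)^{1/3},\ \tfrac{w_2}{2\kappa}\Big),\qquad \nabla\Pi_1-\nabla\Pi_2=4\kappa(2xy,\ x^2).$$
Thus $\beta\equiv1/3$, and
$$N^{1/3}\tau_N\Delta_N\xrightarrow{\mathcal D}-(4\kappa)^{1/3}|\langle Z,e_1\rangle|^{2/3}e_2 .$$
By Lemma 5.1, $\tau_NS_N\tau_N^*\xrightarrow{\mathbb P}\Sigma_\lambda$. Hence $T_N^2\xrightarrow{\mathbb P}\infty$, and the test rejects the true null hypothesis with probability tending to one.

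## 6 Concluding remarks and outlook

At a regular minimum, the cut locus affects the arithmetic CLT only through the population Hessians, and these can always be estimated. At a singular minimum of finite order, a limit law still exists, but the moving basepoint may change both its shape and its rate.

Our statements are pointwise in the laws $P_r$. For infinitely flat Fréchet functions, or when both $H_\lambda$ and $\Sigma_\lambda$ are singular, we obtain only the bound $o_p(N^{-1/4})$.

## Appendix A. Proof of the linearization lemma

**Step 1: a deterministic inequality.** For a function $h$, define the linear operations
$$D_{u,s}h:=\Big(\frac{h(u+se_i)-h(u)}s\Big)_{i\le d},$$
$$\Lambda_{u,s}h:=\frac1s\sum_{i=1}^d\big[h(u+2\sqrt d\,se_i)+h(u-2\sqrt d\,se_i)-2h(u)\big].$$
Both are bounded by $C\operatorname{Lip}(h)$ and by $C\sup|h|/s$, taken over $\overline B(u,2\sqrt d\,s)$. If $\nabla h$ is Lipschitz, then $|\Lambda_{u,s}h|\le Cs\operatorname{Lip}(\nabla h)$.

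Let $\phi$ be convex near this ball, let $g$ be a subgradient at $u$, and put
$$\widetilde\phi(v):=\phi(v)-\phi(u)-\langle g,v-u\rangle\ge0 .$$
The values of $\widetilde\phi$ at the points $u\pm2\sqrt d\,se_i$ sum to $s\Lambda_{u,s}\phi$, and the convex hull of these points contains $\overline B(u,2s)$. So $0\le\widetilde\phi\le s\Lambda_{u,s}\phi$ on $\overline B(u,2s)$.

Stepping a distance $s$ along a subgradient shows that all subgradients of $\widetilde\phi$ on $B(u,s)$ have norm at most $\Lambda_{u,s}\phi$. Therefore
$$\operatorname{Lip}(\widetilde\phi;B(u,s))\le\Lambda_{u,s}\phi,\qquad |D_{u,s}\phi-g|\le\sqrt d\,\Lambda_{u,s}\phi. \tag{A.1}$$
Apply this to two convex functions $\phi$ and $\psi$. With $c_d:=1+\sqrt d$, we obtain
$$\operatorname{Lip}(\phi-\psi;B(u,s))\le|D_{u,s}(\phi-\psi)|+c_d|\Lambda_{u,s}(\phi-\psi)|+2c_d\Lambda_{u,s}\psi. \tag{A.2}$$

**Step 2: a small envelope, under $H_0$ alone.** Fix $r$. For $x\notin\operatorname{Cut}\mu$, put
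$$\phi_x(u):=\tfrac12b(x)|u|^2-m_x(u)-\langle\log_\mu x,u\rangle,\qquad \ell_s(x):=\operatorname{Lip}(\phi_x;B_s)\le3b(x).$$
The function $\phi_x$ is convex, and its value and gradient vanish at $0$. Its mean is
$$\bar\phi(u)=\tfrac12(P_rb)|u|^2-f_r(u)\le\tfrac12(P_rb)|u|^2 .$$
For small $s$, (A.1) gives $P_r\ell_s\le\Lambda_{0,s}\bar\phi\le Cs$. Splitting at $b=s^{-1/2}$ yields
$$P_r\ell_s^2\le Cs^{1/2}+9P_r\big[b^2\mathbf 1_{\{b>s^{-1/2}\}}\big]\longrightarrow0\qquad(s\downarrow0). \tag{A.3}$$
Under the logarithmic moment in Assumption 2.2(c), this bound is $o(1/\log(1/s))$.

**Step 3: Assumption 2.1 implies Assumption 2.2.** Let $\Pi_r(u):=\frac14\langle H_ru,u\rangle$. The quadratic
$$\psi(u):=\tfrac12(P_rb)|u|^2-\Pi_r(u)=\lim_{s\downarrow0}s^{-2}\bar\phi(su)$$
is convex. Fix $0<\varepsilon<1$, and apply (A.2) to $\bar\phi$ and $\psi$, with step $\varepsilon s$, at every point of $B_s$. Since $B_s$ is convex, the local bounds combine to give
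$$\operatorname{Lip}(f_r-\Pi_r;B_s)\le\frac{o(s^2)}{\varepsilon s}+C\varepsilon s .$$
As $\varepsilon$ is arbitrary, condition (a) holds with $p=2$. Condition (b) follows from positive definiteness of $H_\lambda$, and (c) is vacuous.

**Step 4: the empirical bound.** Let $\phi_N$ be the average of $\phi_x$ over group $r$. Fix $0<\varepsilon<1$, and put $s:=\varepsilon N^{-1/2}\le t_N$ and $K':=K+2\sqrt d$. Cover $B_{Kt_N}$ by $J_N\le(1+2Kt_N/s)^d$ balls $B(u,s)$ with centers in $B_{Kt_N}$. On each ball, apply (A.2) to $\phi_N$ and $\bar\phi$.

Since $t_N^{p-1}=N^{-1/2}$, the last term in (A.2) is controlled, uniformly in the center, by
$$\Lambda_{u,s}\bar\phi\le Cs+C\operatorname{Lip}(f_r-\Pi_r;B_{K't_N})=C\varepsilon N^{-1/2}+o(N^{-1/2}).$$

The other terms involve centered empirical averages of $(d+1)J_N$ real functions of $x$, namely $\Lambda_{u,s}\phi_x$ and the coordinates of $D_{u,s}\phi_x$. All of these are bounded in absolute value by $C\ell_{K't_N}(x)$. By symmetrization and Hoeffding's bound for Rademacher sums, the expected maximum of their absolute values is at most
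$$CN^{-1/2}\Big(\log\big(2(d+1)J_N\big)\,P_r\ell_{K't_N}^2\Big)^{1/2}.$$
If $p=2$, then $J_N$ is bounded. If $p>2$, then $\log J_N=O(\log(1/t_N))$. In both cases Step 2 shows that the display is $o(N^{-1/2})$.

Letting $\varepsilon\downarrow0$ gives $\operatorname{Lip}(\phi_N-\bar\phi;B_{Kt_N})=o_p(N^{-1/2})$. Finally,
$$R_{r,N}(u)=(f_r-\Pi_r)(u)-(\phi_N-\bar\phi)(u)+\tfrac12(P_{r,n_r}b-P_rb)|u|^2,$$
and each term has Lipschitz constant $o_p(N^{-1/2})$ on $B_{Kt_N}$. ∎

## Appendix B. Proof of the lemma on small generic tilts

We use the Tarski–Seidenberg theorem, Puiseux expansions in one variable, and $C^1$ cell decomposition (Bochnak, Coste and Roy 1998; van den Dries 1998, Chapter 7). In particular, a semialgebraic function is continuous off a null set, and a null semialgebraic set has null closure. The next lemma is a weak form of the Puiseux theorem with parameters of Pawłucki (1984).

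**Lemma B.1 (Generic leading terms).** *Let $g:\mathbb R^d\times(0,1)\to\mathbb R^m$ be semialgebraic. There is an open semialgebraic set with null complement such that, on each of its finitely many components, one of the following holds locally uniformly in $z$:*

1. *$g(z,t)=0$ for all small $t$;*
2. *$t^{-\gamma}g(z,t)\to e(z)$ as $t\downarrow0$, for a constant $\gamma\in\mathbb Q$ and a continuous nowhere-zero map $e$.*

*Proof.* It suffices to treat $m=1$, and then to take the least exponent among the coordinates.

The graph of $g$ lies in the zero set of a nonzero polynomial $\sum c_{ij}(z)t^iy^j$. Discard the zeros of all nonzero coefficients $c_{ij}$. For each remaining $z$, either $g(z,t)=0$ for small $t$, or $g(z,t)\sim e(z)t^\gamma$ with $e(z)\ne0$. In the second case the terms of lowest order must cancel, so $i+j\gamma=i'+j'\gamma$ for two distinct index pairs. Only finitely many rational $\gamma$ are therefore possible. The sets of $z$ corresponding to these finitely many cases are semialgebraic, and $e$ is semialgebraic on them.

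Call $z$ *good* if it is interior to one of these sets and, as $(z',t)\to(z,0^+)$, we have eventually $g(z',t)=0$, respectively $t^{-\gamma}g(z',t)\to e(z)$. The good points form a semialgebraic set.

To see that this set has full measure, consider the positive semialgebraic functions
$$\theta_l(z):=\sup\{s\le1:\ |t^{-\gamma}g(z,t)-e(z)|\le1/l\ \text{ for all }t<s\},\qquad l\in\mathbb N .$$
Off a null set, $e$ and all the $\theta_l$ are continuous, and every interior point of continuity is good. In the vanishing case, use $\sup\{s\le1:g(z,t)=0\text{ for all }t<s\}$ in the same way.

The interior of the set of good points has the required properties. ∎

*Proof of Lemma 4.4.* The semialgebraic set
$$S:=\{(w,u)\in\mathbb R^d\times B_\rho:\nabla\Pi(u)=w\}$$
has dimension $d$, since it is a graph over $u$. Let $S_0\subset S$ consist of the pairs for which $u$ minimizes $\Pi^w$ on $\overline B_\rho$. Take a cylindrical $C^1$ cell decomposition compatible with $S$ and $S_0$.

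Over each open cell $\mathcal D$ of the $w$-space, $S$ is a finite disjoint union of graphs of $C^1$ semialgebraic maps $u_i:\mathcal D\to B_\rho$. Each graph lies in $S_0$ or is disjoint from it. The complement $E$ of the open cells is nowhere dense.

Apply Lemma B.1 to the finitely many maps
$$\mathbf 1_E(tz),\qquad (u_i-u_j)(tz),\qquad \big(\nabla\Pi_r(u_i(tz))\big)_{r\le k},$$
extending the last two by zero when $tz\notin\mathcal D$. Let $\Omega$ be the intersection of the resulting open sets, and fix $z_0\in\Omega$.

Since $E$ has empty interior, $\mathbf 1_E(tz)$ falls under the first alternative of Lemma B.1. Hence, for small $\delta$ and $t_0$, the connected set
$$\mathcal C:=\{tz:\ |z-z_0|\le2\delta,\ 0<t<t_0\}$$
lies in a single open cell $\mathcal D$.

Any minimizer $u$ of $\Pi^w$ satisfies $\frac c2|u|^p\le\Pi(u)\le|w||u|$. This gives the bound in (a) and shows that minimizers are interior for small $w$. So one branch over $\mathcal D$, say $u_1$, consists of minimizers.

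Let $i\ne1$. The map $u_i-u_1$ has no zero on $\mathcal D$, so it falls under the second alternative. After shrinking $\delta$ and $t_0$, there are $\omega\in\mathbb Q$ and $e_0\ne0$ such that
$$|t^{-\omega}(u_i-u_1)(tz)-e_0|\le|e_0|/2\qquad(|z-z_0|\le2\delta,\ 0<t<t_0).$$
The gap $G(w):=\Pi^w(u_i(w))-\Pi^w(u_1(w))$ is nonnegative on $\mathcal D$. Both branches consist of critical points of $\Pi^w$, so $\nabla G=-(u_i-u_1)$. With $v:=e_0/|e_0|$ and $|z-z_0|\le\delta$, we obtain
$$\begin{aligned}
G(tz)&\ge G(tz)-G(t(z+\delta v))=t\int_0^\delta\big\langle(u_i-u_1)(t(z+sv)),v\big\rangle\,ds\\
&\ge\tfrac12\delta\,t^{1+\omega}|e_0|\ \ge\ \tfrac13\delta\,t\,|(u_i-u_1)(tz)| .
\end{aligned}$$
This proves (b) near $z_0$. It also shows that $u_*=u_1$ is the only minimizer there.

Next, $\sum_r\lambda_r\nabla\Pi_r(u_1(tz))=tz$. So the map $(\nabla\Pi_r(u_1(tz)))_r$ falls under the second alternative, with an exponent $\gamma\le1$. This proves (c) near $z_0$. The exponent and the limit are determined by $u_*$, so the local definitions agree, and only finitely many exponents occur.

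These local statements are preserved when $z$ is multiplied by a positive constant. We may therefore replace $\Omega$ by the cone it generates. A finite covering of $\mathcal K$ completes the proof. ∎

## Appendix C. Every rational rate occurs on the sphere

**Lemma C.1 (Prescribed Fréchet functions).** *Let $d\ge2$, and let $G$ be a polynomial on $\mathbb R^{d+1}$. For all small $\kappa>0$ there is a positive polynomial probability density on $S^d$ whose Fréchet function equals $2\kappa G$ plus a constant.*

*Proof.* The series
$$\arccos^2t=\tfrac{\pi^2}4-\pi\arcsin t+\arcsin^2t=\sum_{n\ge0}a_nt^n$$
converges absolutely on $[-1,1]$, and $(-1)^na_n>0$ for all $n$.

By the Funk–Hecke and Rodrigues formulas (Müller 1966), the integral operator with kernel $\langle q,x\rangle^n$ acts on spherical harmonics of degree $l$ as a scalar. This scalar is a positive multiple of
$$\int_{-1}^1\Big(\frac{d^l}{dt^l}t^n\Big)(1-t^2)^{l+(d-2)/2}\,dt .$$
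The integral is positive if $n-l$ is even and nonnegative, and zero otherwise. So the operator with kernel $d_g(q,x)^2=\arccos^2\langle q,x\rangle$ acts on degree $l$ as a nonzero scalar of sign $(-1)^l$.

On the sphere, $G$ is a finite sum of harmonics. Hence some polynomial $\psi$ with mean zero is mapped to $2G$ minus its mean. Take the density $1+\kappa\psi$ with respect to the uniform law. ∎

*Proof of the converse in Theorem 4.1(iii).* Write the prescribed exponent as $j/(2n)$, where $n\ge6$ is even and $n+1\le2j\le2n$. On $S^3$, use $\varphi(u):=(u,\sqrt{1-|u|^2})$ with $u=(x,y,v)$. Put
$$Q(x,y):=(y^2-x^3)^2+x^{n-2}y^2,\qquad h:=\max(|x|,|y|^{2/3}),\qquad c_0:=2^{-(n+1)/3}.$$
For $|x|,|y|\le1$, either $|y^2-x^3|\ge h^3/2$, or both $|x|^3$ and $y^2$ are at least $h^3/2$. In both cases
$$Q\ge(h^3/2)^{(n+1)/3}=c_0h^{n+1}\ge c_0x^{2j}. \tag{C.1}$$
It follows that the polynomials
$$\Pi_{1,2}:=\kappa\big(Q(x,y)+v^2\pm2\sqrt{c_0}\,vx^j\big)$$
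are nonnegative on the closed unit ball.

Apply Lemma C.1 to $\kappa^{-1}\Pi_r(q_1,q_2,q_3)+(1-q_4)^{n+1}$, which does not depend on $\kappa$. The two resulting laws have the north pole as their unique mean, and their covariances are positive definite. For $n_1=n_2$, Assumption 2.2 holds with $p=n+1$ and $\Pi=\kappa(Q+v^2)$.

Fix $z\in\Omega$, and let $(x,y,v)=u_*(tz)$ for small $t$. Then $v=tz_3/(2\kappa)$. Comparison with $(0,0,v)$, together with (C.1), gives $\kappa c_0h^{n+1}\le t(|z_1|+|z_2|)h$. Thus
$$x=O(t^{1/n}),\qquad y=O(t^{3/(2n)}).$$

If $z_1>0$, compare also with $(x_0,x_0^{3/2},v)$, where $x_0:=(tz_1/(2\kappa))^{1/n}$. Since $Q\ge0$ and $Q(x_0,x_0^{3/2})=x_0^{n+1}$,
$$-tz_1x\le-\tfrac12tz_1x_0+O(t^{1+3/(2n)}).$$
So $x$ has exact order $t^{1/n}$ when $z_1>0$.

Finally,
$$\nabla\Pi_{1,2}(u_*(tz))=tz\pm2\kappa\sqrt{c_0}\,\big(jvx^{j-1},\,0,\,x^j\big).$$
This pair is $O(t^{j/n})$ for every $z\in\Omega$, and it has exactly that order when $z_1>0$. Hence $\beta_0=j/(2n)$. ∎

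## References

- Bertail, P., Politis, D. N. and Romano, J. P. (1999). On subsampling estimators with unknown rate of convergence. *J. Amer. Statist. Assoc.* 94, 569–579.
- Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Drusvyatskiy, D., Ioffe, A. D. and Lewis, A. S. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26, 513–534.
- Eltzner, B. and Huckemann, S. F. (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. *Ann. Statist.* 47, 3360–3381.
- Hotz, T. and Huckemann, S. (2015). Intrinsic means on the circle: uniqueness, locus and asymptotics. *Ann. Inst. Statist. Math.* 67, 177–193.
- Hotz, T., Le, H. and Wood, A. T. A. (2024). Central limit theorem for intrinsic Fréchet means in smooth compact Riemannian manifolds. *Probab. Theory Related Fields* 189, 1219–1246.
- Huckemann, S. F. (2012). On the meaning of mean shape: manifold stability, locus and the two sample test. *Ann. Inst. Statist. Math.* 64, 1227–1259.
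- Lytchak, A. and Huckemann, S. F. (2025). Zero probability of the cut locus of a Fréchet mean on a Riemannian manifold. arXiv:2508.00747.
- Müller, C. (1966). *Spherical Harmonics*. Lecture Notes in Mathematics 17, Springer.
- Nakabayashi, Y. (2026). Gaussian fluctuations of the gradient of the Fréchet function and nonstandard asymptotics of sample Fréchet means. arXiv:2610.28301.
- Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* 4, 2111–2245.
- Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* 20, 1514–1533.
- Pal, S. (2026). Moving-basepoint central limit theorems and corrected Wald tests on manifolds. arXiv:2611.39130.
- Pawłucki, W. (1984). Le théorème de Puiseux pour une application sous-analytique. *Bull. Polish Acad. Sci. Math.* 32, 555–560.
- Qiu, R., Yao, Y. and Yu, Z. (2026). Moving cut loci and Gaussian fluctuations of intrinsic Huber means on compact Riemannian manifolds. arXiv:2611.15177.
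- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
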